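# What Negative Ratings Are Worth in Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online collaborative filtering (CF) in which a recommendation is answered with probability $p_f$ and is never repeated. We ask how much a recommender loses if it receives likes but no dislikes, and answer the question for arbitrary latent variable models. The loss can be exponential. On some populations of $N$ users, the cold start takes $O(\log^3N)$ ratings per user with dislikes and $\Omega(N^{1/14})$ without them, at the same $p_f$. The gap persists if the recommender without dislikes has polynomially more users and an unlimited catalog. What limits the loss is the fraction $\nu$ of the catalog that is to be recommended to each user. On every population, dislikes shorten the initial learning phase by a factor of at most $O(1/\nu)$, whatever $p_f$ is, and this factor is optimal up to logarithms. Moreover, every algorithm that uses dislikes can be matched without them after users, items and time are scaled by $O(1/\nu^2)$.

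## 1 Introduction

A recommender system learns what its users like from their responses to its own recommendations. Often the only recorded responses are positive ones, such as purchases. Silence may then mean that the user dislikes the item, or that she did not look at it. This is the one-class CF problem. In the two-class problem, users can also report a dislike.

Heckel and Ramchandran [1] asked whether one-class CF needs fundamentally more ratings than two-class CF, and how its cold start time depends on the response probability $p_f$. For users who fall into well-separated types, they gave an algorithm with cold start time roughly proportional to $1/p_f^2$. They concluded that negative ratings are worth a factor $1/p_f$. That comparison changes two things at once, since it identifies two-class feedback with $p_f=1$. It also concerns a single model.

In this paper we keep $p_f$ fixed and allow any population in which preferences are a function of a latent user variable and a latent item variable.

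Our first main result is that negative ratings can reduce the sample complexity exponentially. In passive data, a missing positive rating acts as a noisy negative one, and noise can be averaged out. An online recommender, however, may need to know *which particular items* a user dislikes in order to decide what to show her next. If those items have no substitutes, there is nothing to average over.

Our second main result bounds the gain on every population. Suppose a two-class algorithm learns in $T_2$ rounds how to recommend a fraction $\nu$ of the catalog to each user. Then random exploration followed by greedy recommendation does nearly as well from positive ratings alone after $O(T_2/\nu)$ rounds. The first result shows that the factor $1/\nu$ is needed. In the worst case, therefore, the value of a dislike button is set by how selective the recommender must be, and not by how often users respond.

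As for $p_f$, we show that the cold start time is $O(1/p_f)$ when the numbers of users and items grow in proportion to $1/p_f$. In a system of fixed size, it can scale as $1/p_f^k$ for any integer $k\ge2$.

**Related literature:** The online model is due to Bresler, Chen and Shah [2]. Regret bounds are known for user clusters, item clusters, item spaces of low doubling dimension, and joint structure [3–7]. Each concerns one structural model. General latent variable models have been studied offline [8]. For passive learning from positive data see [9, 10], for computational limits of clustering with missing entries see [11], and for empirical benefits of negative ratings see [12]. We know of no earlier comparison of the two kinds of feedback that covers all populations, nor of a superpolylogarithmic separation at equal $p_f$.

Our proofs borrow several tools. The upper bounds use the information-increment argument behind the pinning lemma [13, 14]. They also use the idea of describing a vertex by its edges to a small sample [15]. The lower bound uses tabulation hashing [16] and random vertex names as in [17], and its design resembles the cheat sheets of [18].

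**Outline:** Section 2 defines the model. Section 3 describes the algorithm and the population used for the separation. Section 4 states the results, and the supplementary material proves them.

## 2 Model and learning problem

We write $[n]=\{0,\dots,n-1\}$.

**Model:** A *population* consists of probability spaces $\mathcal X,\mathcal Y$ and a measurable function $f:\mathcal X\times\mathcal Y\to[0,1]$. The $N$ users and $M$ items have independent latent variables $x_u$ and $y_i$ drawn from these spaces. We denote their collection by $\Theta$ and set $p_{ui}=f(x_u,y_i)$. User types, item types and low-rank models are special cases.

Given $\Theta$, each pair has an independent hidden rating $H_{ui}\sim\mathrm{Bernoulli}(p_{ui})$ and an independent response indicator $Z_{ui}\sim\mathrm{Bernoulli}(p_f)$. In each round $t=1,2,\dots$, an algorithm recommends to each user $u$ an item $i(u,t)$ that it has not recommended to her before. On recommending $i$ to $u$,

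- a *one-class* algorithm observes $Z_{ui}H_{ui}\in\{0,1\}$;
- a *two-class* algorithm observes $Z_{ui}(2H_{ui}-1)\in\{-1,0,1\}$.

Algorithms may be randomized and may know the population and $p_f$, but not $\Theta$. The rule against repetition is that of [2–6] and of the experiments in [1]. The formal model of [1] allows unrated items to be repeated; see Section 4.3.

**Learning problem and reward:** We use the pseudo-reward of [1], normalized to lie in $[0,1]$:
$$
\mathrm{reward}(t)=\frac1N\sum_u\mathbb E\,p_{u,i(u,t)},\qquad V(T)=\frac1T\sum_{t=1}^T\mathrm{reward}(t).
$$
Thus $V(T)$ is the expected fraction of liked recommendations. As in [4], the cold start time is the first $T$ at which $V(T)$ reaches a prescribed level. In $T$ rounds a user gives, on average, $p_fT$ ratings to a two-class algorithm and $p_fTV(T)$ ratings to a one-class algorithm.

## 3 Explore-Greedy algorithm and the lock population

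All our general upper bounds come from the following one-class algorithm, which has one parameter $T_0$.

**Exploration step:** In each round $t\le T_0$, recommend to each user an item drawn uniformly from those she has not received.

**Exploitation step:** Let $\hat p_{ui}$ be the conditional expectation of $p_{ui}$ given all exploration data. In the later rounds, recommend to each user her remaining items in decreasing order of $\hat p_{ui}$.

We next describe the *lock population*, starting with the idea. Each user likes one of $G$ niches. Her preferences on some other items encode a lock, which reveals her niche when it is fed the names of $k$ items that she dislikes. A two-class algorithm obtains such names directly. A one-class algorithm can only guess them, and the lock does not tell it which guesses were wrong. The lock is an automaton that reads a name one symbol at a time. This lets the names be so long that no key item has a substitute in the catalog.

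Fix $\epsilon\in(0,1/2)$, and let $q$ be the smallest power of two with $q\ge4/\epsilon$. Let $\mathbb F$ be the field with $q$ elements. For a large power of two $G$ and an integer $14\le\ell\le G$, set
$$
Q=G^5,\qquad k=\lceil4q\ln G\rceil,\qquad L=k\ell .
$$

**Items:** An item is a uniform string $y\in\{0,1\}^d$ with $d=O(\ell\log G)$. Two bits determine its kind, and the others determine its label.

| Kind | Probability | Label |
|---|---|---|
| key | $1/4$ | $(j,z)\in[k]\times[Q]^\ell$ |
| link | $1/4$ | $(r,v,\zeta,b)\in[L+1]\times[Q]\times[Q]\times[\log_2Q]$ |
| niche | $1/2$ | $g\in[G]$ |

Each field of a label is read from its own block of bits, modulo its range. A field whose range is a power of two is uniform. In the other fields, each value has at least half its uniform probability.

**Guides:** With probability $1/q$, a user is a *guide*. She has a uniform index $e\in[d]$ and preferences
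$$
f=\frac12+\frac e{4d}+\frac{y_e}4 .
$$
Guides allow the item labels to be learned collaboratively.

**Regular users:** Every other user is *regular*. Her latent variable has four parts, of which the first three are independent.

1. A uniform niche $g^*\in[G]$.
2. Independent uniform tables $\tau_r:[Q]\to\mathbb F$, for $r\in[L]$. We put $h_j(z)=\sum_{a\in[\ell]}\tau_{j\ell+a}(z_a)$.
3. Layers $0,\dots,L$, each with state set $[Q]$, and a *meaning* in $\mathbb F\cup\{\bot\}$ for every state. All states of layer $0$ have meaning $0$. In each other layer, independently, meanings are assigned uniformly subject to each element of $\mathbb F$ being used $G^3$ times. A state is *live* if its meaning is not $\bot$.
4. Transitions $\delta_r(v,\zeta)$, for each state $v$ of layer $r$ and each symbol $\zeta\in[Q]$.

For $r<L$, the transitions are drawn independently. Let $\sigma$ be the meaning of $v$. Then $\delta_r(v,\zeta)$ is uniform among the states of layer $r+1$ with meaning
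$$
\begin{cases}
\sigma+\tau_r(\zeta)&\text{if }\sigma\ne\bot\text{ and }\ell\nmid r+1,\\
0&\text{if }\sigma\ne\bot,\ \ell\mid r+1\text{ and }\sigma+\tau_r(\zeta)\ne0,\\
\bot&\text{otherwise.}
\end{cases}\tag{1}
$$
Finally, $\delta_L(v,\zeta)=g^*$ if $v$ is live, and $\delta_L(v,\zeta)=0$ otherwise. A path from layer $0$ that reads the symbols of $z^0,\dots,z^{k-1}\in[Q]^\ell$ therefore ends in a live state exactly when $h_j(z^j)\ne0$ for all $j$.

The preferences of a regular user are
$$
f=\begin{cases}
\mathbf 1\{h_j(z)=0\}&\text{on key }(j,z),\\
\big(1+\text{bit }b\text{ of }\delta_r(v,\zeta)\big)/(2q)&\text{on link }(r,v,\zeta,b),\\
1&\text{on niche }g^*,\\
1/q&\text{on all other niches.}
\end{cases}
$$

## 4 Main results

Our first result separates the two kinds of feedback.

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there are $c,C>0$ such that the following holds for the lock population, for all sufficiently large $G$, all $14\le\ell\le G$, and all $p_f\in[1/G,1/2]$.*

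*(a) With $N=M=G^{14}$, a polynomial-time two-class algorithm achieves*
$$
V(T)\ge1-\epsilon\quad\text{for all }T\in\Big[\frac{C\ell^2\log^3G}{p_f},\ \frac M{8G}\Big].
$$

*(b) For any $N,M$ with $\min(N,M)\le G^\ell$, every one-class algorithm has*
$$
\frac1{4q}\le\mathrm{reward}(t)\le\epsilon\quad\text{in every round }t\le\frac{cG}{p_f}.
$$

Take $\ell=14$. On the same users and items, the cold start uses $O(\log^3N)$ ratings per user with dislikes. Without dislikes it uses $\Omega(N^{1/14})$ ratings: the lower bound in (b) shows that users keep giving ratings during the cold start.

A larger constant $\ell$ lets the one-class algorithm have any fixed power of $G$ users together with arbitrarily many items. With $\ell=\lceil\log G\rceil$ it may have superpolynomially many users, while the two-class algorithm still needs only polylogarithmically many ratings.

Our second result limits such gaps. It allows the two-class algorithm a higher response probability $p'$.

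**Theorem 2.** *Consider any population, $\epsilon\in(0,1)$ and $p'\in[p_f,1]$. Let $\mathcal A$ be a two-class algorithm for $n$ users, $m$ items, $T$ rounds and response probability $p'$. Put $\nu=T/m$.*

*(a) For every integer*
$$
s\ge\frac{160}{\epsilon^3\nu^2}\cdot\frac{p'}{p_f},
$$
*Explore-Greedy with $sn$ users, $sm$ items, response probability $p_f$ and a suitable $T_0$ achieves $V(sT)\ge V_{\mathcal A}(T)-\epsilon$. For each $\mathcal A$, there is also a single one-class algorithm that satisfies this inequality on all populations.*

*(b) Let $1\le T_2\le T$, and suppose one of the following holds.*

- *$\mathcal A$ ignores all feedback after round $T_2$. In this case put $\Lambda=T_2$.*
- *$\mathcal A$ makes at most $T_2$ disliked recommendations per user in expectation. In this case put $\Lambda=T_2\ln(eT/T_2)$.*

*Then Explore-Greedy on the same $n$ users and $m$ items, with response probability $p_f$ and a suitable $T_0$, achieves*
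$$
V(t)\ge V_{\mathcal A}(T)-\epsilon\quad\text{for all }t\in\Big[\frac{54\,\Lambda}{\epsilon^3\nu}\cdot\frac{p'}{p_f},\ T\Big].
$$

At $p'=p_f$, neither overhead depends on $p_f$. At $p'=1$, the theorem converts guarantees for fully observed ratings into guarantees for occasional positive ratings.

### 4.1 Dependence on $\nu$ is nearly optimal

With $\ell=14$, the algorithm of Theorem 1(a) ignores feedback after $T_2=O(\log^3G/p_f)$ rounds. At its last horizon it has $\nu=1/(8G)$. By Theorem 1(b), every one-class algorithm needs
$$
\Omega\Big(\frac{T_2}{\nu\log^3(1/\nu)}\Big)
$$
rounds. Hence the factor $1/\nu$ in Theorem 2(b) is optimal up to logarithms.

Theorem 2(a) also needs a power of $1/\nu$. Take $\ell=15$ and the shortest horizon in Theorem 1(a), so that $\nu\ge G^{-14}$. Theorem 1(b) then forces $s=\Omega(G/\log^3G)$. The best exponent of $1/\nu$ in Theorem 2(a) thus lies between $1/14$ and $2$.

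### 4.2 Dependence on $p_f$

Fix a population, and a reward level that some finite system attains with fully observed ratings. By Theorem 2(a), positive ratings attain that level up to $\epsilon$ with $O(1/p_f)$ users, items and rounds. Each user then gives $O(1)$ ratings as $p_f\to0$.

This corrects Proposition 1 of [1], which asserts a cold start time of order $1/p_f^2$ for $K$ user types that like disjoint blocks of items. With types and blocks assigned at random, $O(K\log K/p_f)$ rounds suffice (Section 6.2). The argument in [1] requires that most users give no rating in order $1/p_f^2$ rounds, whereas a user's first rating arrives after order $K/p_f$ rounds.

In a system of fixed size, however, the exponent $2$ does occur, and so does every larger integer.

**Proposition 1.** *Fix $\epsilon\in(0,1/2)$ and an integer $k\ge2$. There is a constant $C$ such that, for every large power of two $G$, some population has the following properties at $N=M=G^3$ and all $p_f\in[G^{-1/k},1]$.*

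- *Every one-class algorithm has $V(T)\le\epsilon$ for $T\le p_f^{-k}(\log G)^{-C}$.*
- *Some one-class algorithm has $V(T)\ge1-\epsilon$ for $p_f^{-k}(\log G)^C\le T\le M/(8G)$.*

### 4.3 Repetition and computation

Theorem 1 depends on the rule against repetition. If an unrated item can be shown again with a fresh response indicator, then a liked item stays silent for $\lceil\ln(1/\gamma)/p_f\rceil$ showings with probability at most $\gamma$. Repetition can therefore replace a dislike button.

Theorem 2 concerns sample complexity only. We do not claim that the conditional expectations in Explore-Greedy can be computed efficiently.

# Supplementary Material

## 5 Proof of Theorem 1

In this section, constants may depend on $q$, and $G$ is sufficiently large. We use three lemmas, which are proved in Section 5.3.

For a key label $(j,z)$, let $\chi(j,z)\in\mathbb F_2^{[L]\times[Q]}$ have ones exactly at the positions $(j\ell+a,z_a)$, $a\in[\ell]$. Then $h_j(z)$ is the sum of the table entries selected by $\chi(j,z)$. Call a catalog *generic* if the vectors of any $G$ or fewer distinct key items are linearly independent.

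**Lemma 1 (No substitutes).** *A catalog of at most $G^{\ell+2}$ items is generic with probability at least $1-1/G$.*

**Lemma 2 (Silence certifies nothing).** *Fix a generic catalog. An algorithm adaptively selects fewer than $G$ distinct key items. For each it observes $\xi\,\mathbf 1\{h_j(z)=0\}$, where $\xi$ is a fresh unobserved fair coin. It has no other information about the tables. Conditionally on its view:*

*(i) every other key item in the catalog has $h_j(z)=0$ with probability $1/q$;*

*(ii) for any $z^0,\dots,z^{k-1}\in[Q]^\ell$, the probability that $h_j(z^j)\ne0$ for all $j$ is at most $G^{-2}$.*

Put $\lambda=\lceil C_0\ln G/p_f\rceil$ for a sufficiently large constant $C_0$.

**Lemma 3 (Reading the catalog).** *Suppose items are uniform $d$-bit strings, guides are as in Section 3, and every regular user has $\mathbb E_yf(x,y)\le1/2$. Let $N=M\le G^{14}$ and $d^2\lambda=o(M)$. Then in $O(d^2\lambda)$ rounds, with probability at least $1-G^{-2}$, a polynomial-time one-class algorithm identifies the regular users and the strings of all items in the second half of the catalog. It shows regular users only items of the first half.*

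### 5.1 Proof of part (b)

Set $B=G/(16q)$ and fix a round $t\le G/(512q^2p_f)$. Note that $t\le G^2$.

**Reduction to one user.** At most $\min(M,Nt)\le G^{\ell+2}$ items are used by round $t$. Unused items are i.i.d. and independent of the history. We may therefore assume that new items are taken in order, and that the catalog has at most $G^{\ell+2}$ items.

Reveal all item strings to the algorithm, and fix a regular user. Given the items, the other users are independent of her, so they can be treated as internal randomness. We will show that the item recommended to her in round $t$ satisfies
$$
\frac1{4q}\le\mathbb Ef\le\frac5{4q}.\tag{2}
$$
Guides have probability $1/q$ and preferences in $[1/2,1]$. Hence (2) gives $1/(4q)\le\mathrm{reward}(t)\le9/(4q)\le\epsilon$.

**Reduction to $B$ queries.** Write each response indicator as the product of a Bernoulli$(2p_f)$ variable and a fair coin $\xi$. Reveal the first factor after each recommendation, and call the recommendation a *query* if this factor is $1$. Other recommendations carry no information. We answer queries with

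- $\xi\,\mathbf 1\{h_j(z)=0\}$ for a key item;
- the whole value $\delta_r(v,\zeta)$ for a link item;
- $\mathbf 1\{g=g^*\}$ for a niche item.

The true feedback can be simulated from these answers. By Markov's inequality, more than $B$ queries precede round $t$ with probability at most $2p_ft/B\le1/(16q)$. We treat every recommendation after the $B$-th query as a non-query, and account for this probability at the end.

**An ideal game.** We compare this game with one in which the lock never opens. In the ideal game, key queries are answered as above. Niche queries, and link queries with $r=L$, are answered with $0$. A new transition $(r,v,\zeta)$ with $r<L$ is answered with a uniform state of layer $r+1$ that has not yet appeared in a query or an answer. A repeated transition receives its earlier answer.

For the analysis, we assign meanings in the ideal game. States of layer $0$ have meaning $0$. Any other state that first appears in a query has meaning $\bot$. A state that first appears as an answer has the meaning given by (1).

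We couple the two games using the same tables, niche, coins and algorithmic randomness. In the real game, condition on the tables, the niche, the answered transitions and the meanings of the states that have appeared. The remaining meanings are then uniform among the assignments with the correct class sizes, because the answered transitions have the same likelihood under all such assignments.

At most $B$ states appear in each layer. A state outside layer $0$ that first appears in a query is therefore live with probability at most
$$
\frac{qG^3}{Q-B}\le\frac{2q}{G^2}.
$$
Every meaning has at least $G^3$ states, so a new transition returns a state that has already appeared with probability at most $B/G^3\le G^{-2}$. If neither event occurs, then by symmetry the answer is uniform among the states that have not appeared, and its meaning is given by (1). This is exactly the ideal rule. Over all queries, the two events have total probability at most $B(2q+1)/G^2\le1/G$.

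Apart from these events, the games agree unless the ideal game queries a live state of layer $L$ or an item of niche $g^*$. We bound these two possibilities for a generic catalog.

A live state of layer $L$ in the ideal game has a unique chain of parents back to layer $0$. This chain is determined by the view, and it spells strings $z^0,\dots,z^{k-1}$ with all $h_j(z^j)\ne0$. The ideal view depends on the tables only through the key queries. Apply Lemma 2(ii) to the final view and to each of the at most $B$ complete chains. A live state of layer $L$ then appears with probability at most $B/G^2\le1/G$.

The ideal view is independent of $g^*$. Hence one of the queried items, or the item of round $t$, lies in niche $g^*$ with probability at most $(B+1)/G$.

**Conclusion.** Together with Lemma 1 and the truncation, the exceptional events have total probability at most
$$
\frac1{8q}+\frac4G\le\frac1{4q}.
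$$
Define $F=\mathbf 1\{h_j(z)=0\}$ if the catalog is generic and the ideal item of round $t$ is a key item $(j,z)$. Otherwise define $F=1/q$. That item has not been recommended before, so Lemma 2(i) gives $\mathbb EF=1/q$. Outside the exceptional events, the real item satisfies $F/2\le f\le F$. This proves (2). ∎

### 5.2 Proof of part (a)

A regular user has $\mathbb E_yf\le1/4+1/q+1/G\le1/2$, and $d^2\lambda=O(G^3\log^3G)=o(M)$. We may therefore start with the algorithm of Lemma 3. Afterwards, regular users receive items from the second half of the catalog, and idle users receive unused items from the first half.

Every link label has probability at least $G^{-12}$. By Chernoff bounds, with probability at least $1-G^{-2}$ the second half contains

- at least $\lambda$ items with each link label;
- at least $\lambda$ key items with each index $j$;
- at least $M/(8G)$ items of each niche.

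For each regular user, the algorithm proceeds in three steps.

**Finding keys.** For each $j\in[k]$, recommend the first $\lambda$ key items with index $j$. Let $(j,z^j)$ be one that receives a negative rating.

With probability $1-e^{-\Omega(Q)}$, no table of any user takes a single value on more than half of $[Q]$. In that case a uniform key is disliked with probability at least $1/2$. The search for a given $j$ then fails with probability at most $(1-p_f/2)^\lambda\le G^{-30}$.

**Opening the lock.** Start from state $0$ of layer $0$, and follow the symbols of $z^0,\dots,z^{k-1}$. Then read $\delta_L(v,0)$ at the final state $v$.

To read one bit of a transition, recommend $\lambda$ items with the corresponding link label. They are rated positively with probability $p_f/(2q)$ or $p_f/q$, according to the bit. A threshold test errs with probability at most $G^{-30}$. Since all $h_j(z^j)\ne0$, the final state is live and the value read is $g^*$.

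**Exploitation.** Recommend the items of niche $g^*$, and ignore further feedback.

There are at most $G^{16}$ searches and tests over all users. So everything succeeds with probability at least $1-1/G$. Exploitation starts after
$$
T_2=O\big((d^2+k+L\log Q)\lambda\big)=O(\ell^2\log^3G/p_f)
$$
rounds. For $T_2<t\le M/(8G)$ we have $\mathrm{reward}(t)\ge1-1/q-1/G\ge1-\epsilon/2$. Hence $V(T)\ge1-\epsilon$ once $T\ge2T_2/\epsilon$. ∎

### 5.3 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Vectors with different indices $j$ have disjoint supports. A dependence therefore gives $n\le G$ key items with the same $j$ whose vectors sum to zero. In each of the $\ell$ coordinates, every symbol then occurs an even number of times among these items. So $n$ is even, and the items can be matched in pairs with equal symbols.

For one coordinate this has probability at most $(n-1)!!\,Q^{-n/2}\le(n/Q)^{n/2}\le G^{-2n}$. The coordinates are independent, so a union bound gives
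$$
\sum_{n\ge2}G^{(\ell+2)n}G^{-2\ell n}\le\frac1G .\qquad∎
$$

**Proof of Lemma 2.** Under the prior, linearly independent vectors have independent uniform values in $\mathbb F$. The likelihood of the view is a product with one factor per observed key, and each factor depends only on that key's value. This has three consequences for the posterior.

- Tables belonging to different indices $j$ remain independent.
- A vector outside the span of the observed vectors has a uniform value. This proves (i).
- The values of the observed keys are independent. A rated key has value $0$. An unrated key has value $0$ with probability $1/(2q-1)$, and each other value with probability $2/(2q-1)$.

Suppose $\chi(j,z)$ lies in the span of the observed vectors. Then $h_j(z)$ is the sum of the values of some observed keys. If all of these were rated, the sum is $0$. Otherwise, conditioning on all but one unrated value shows that the sum is $0$ with probability at least $1/(2q-1)$.

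Thus every $h_j(z)$ vanishes with probability at least $1/(2q)$. By independence over $j$, the probability in (ii) is at most $(1-1/(2q))^k\le G^{-2}$. ∎

**Proof of Lemma 3.** Recommend the first $d^2\lambda$ items to everyone. Given $x_u$, the number of positive ratings of user $u$ is binomial with success probability $p_f\,\mathbb E_yf(x_u,y)$. The mean $\mathbb E_yf$ is at most $1/2$ for a regular user, and equals $5/8+e/(4d)$ for a guide with index $e$. By a Chernoff bound, we estimate it within $1/(9d)$ except with probability $G^{-30}$. This identifies the regular users and the index of every guide.

Except with probability $G^{-30}$ per index, each index has at least $N/(2qd)\ge\lambda$ guides. Form at least $N/(4qd\lambda)$ disjoint teams of $\lambda$ guides with that index. Divide the second half of the catalog evenly among the teams, and show each team its items. This takes $O(d\lambda)$ rounds, during which idle users receive unused items of the first half.

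Each item $y$ of the second half has now been shown to $\lambda$ guides of each index $e$. Their ratings determine $y_e$ except with probability $G^{-30}$. A union bound over at most $N+d+Md\le G^{22}$ events completes the proof. ∎

## 6 Proof of Theorem 2

Both parts follow from the next lemma. It says that Explore-Greedy competes with every plan that is based on little information about $\Theta$. Information is measured in nats.

**Lemma 4 (Side information).** *Run Explore-Greedy with $N$ users, $M$ items and $1\le T_0\le T=\nu M$. Let $\Sigma$ be a random variable that is independent of this run given $\Theta$. Let $w_{ui}\in[0,1]$ be functions of $\Sigma$ with $\mathbb E\sum_iw_{ui}=T$ for every $u$. Put*
$$
\bar w_{ui}=\mathbb E[w_{ui}\mid\Theta],\qquad\eta=\frac1{NT}\sum_u\mathbb E\Big|\sum_i\bar w_{ui}-T\Big| .
$$
*Then*
$$
\frac1T\sum_{t=T_0+1}^T\mathrm{reward}(t)\ \ge\ \frac{\mathbb E\sum_{u,i}w_{ui}p_{ui}}{NT}-\frac{2T_0}T-\eta-\sqrt{\frac{2I(\Sigma;\Theta)}{\nu NT_0p_f}} .\tag{3}
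$$

### 6.1 Proof of Lemma 4

Order the exploration steps by round, and within a round by user. For step $(u,t)$, let $\mathcal F$ be the items and feedback of all earlier steps. Let $I_{ut}$ be the mutual information between $\Sigma$ and the item and feedback of this step, given $\mathcal F$. By the chain rule and data processing,
$$
\sum_u\sum_{t\le T_0}I_{ut}\le I(\Sigma;\Theta).\tag{4}
$$

Let $U$ be the set of items not yet shown to $u$, and define
$$
a_i=\mathbb E[p_{ui}\mid\mathcal F,\Sigma],\qquad b_i=\mathbb E[p_{ui}\mid\mathcal F].
$$
The next item $i$ is uniform on $U$. Its feedback is Bernoulli$(p_fa_i)$ given $(\mathcal F,\Sigma)$, and Bernoulli$(p_fb_i)$ given $\mathcal F$. The KL divergence between Bernoulli laws with means $\alpha$ and $\beta$ is at least $(\alpha-\beta)^2/(2\max(\alpha,\beta))$. Therefore
$$
I_{ut}\ge\frac{p_f}{2M}\,\mathbb E\sum_{i\in U}(a_i-b_i)^2 .
$$
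At most $T_0$ items lie outside $U$, and $\mathbb E\sum_iw_{ui}^2\le T$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\sum_iw_{ui}p_{ui}\le T_0+\mathbb E\sum_{i\in U}w_{ui}a_i\le T_0+\mathbb E\sum_iw_{ui}b_i+\sqrt{\frac{2MTI_{ut}}{p_f}} .\tag{5}
$$

Let $\mathrm{top}(b)$ be the sum of the $T$ largest entries of $b$. Since $\Sigma$ and $\mathcal F$ are independent given $\Theta$,
$$
\mathbb E\sum_iw_{ui}b_i=\mathbb E\sum_i\bar w_{ui}b_i\le\mathbb E\,\mathrm{top}(b)+\mathbb E\Big|\sum_i\bar w_{ui}-T\Big| .\tag{6}
$$
The function $\mathrm{top}$ is convex and $b=\mathbb E[\hat p_u\mid\mathcal F]$. Hence $\mathbb E\,\mathrm{top}(b)\le\mathbb E\,\mathrm{top}(\hat p_u)$.

At least $T-T_0$ of the $T$ best items under $\hat p_u$ are still available after exploration. So the exploitation rounds up to $T$ give user $u$ an expected total reward of at least $\mathbb E\,\mathrm{top}(\hat p_u)-T_0$.

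Combine this with (5) and (6), divide by $T$, and average over $u$ and $t\le T_0$. Concavity of the square root and (4) give (3). ∎

### 6.2 Proofs of parts (a) and (b)

**Proof of (a).** Let $N=sn$ and $M=sm$. We may assume that $\mathcal A$ begins by randomly permuting its users and items, since this does not change $V_{\mathcal A}(T)$.

For the analysis only, draw $n-1$ additional *anchor users* and $m-1$ additional *anchor items* from the population. Let $\Sigma$ consist of independent two-class feedback, at response probability $p'$, for every pair that involves an anchor. There are at most $nm+Nm+Mn\le3snm$ such pairs. The response indicators are independent of $\Theta$, and each response reveals one bit. Hence
$$
I(\Sigma;\Theta)\le3snm\,p'\ln2 .
$$

For a real pair $(u,i)$, consider the $n\times m$ system formed by $u$, $i$ and the anchors. Let $w_{ui}$ be the probability, over the internal randomness of $\mathcal A$, that $\mathcal A$ recommends $i$ to $u$ in this system. This decision is made before the feedback of $(u,i)$ is seen, and all other feedback in the system belongs to $\Sigma$. So $w_{ui}$ is a function of $\Sigma$.

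Each of these small systems has the distribution on which $\mathcal A$ is evaluated. By symmetry,
$$
\mathbb E[w_{ui}\mid x_u]=\nu,\qquad\mathbb E[w_{ui}p_{ui}]=\nu V_{\mathcal A}(T).
$$
Lemma 4 therefore applies with horizon $sT=\nu M$, and its first term is $V_{\mathcal A}(T)$.

The variable $\bar w_{ui}$ depends only on $(x_u,y_i)$. Given $x_u$, the sum $\sum_i\bar w_{ui}$ thus has independent terms, mean $sT$, and variance at most $sT$. It follows that $\eta\le(sT)^{-1/2}\le\epsilon/12$.

Choose $T_0=\lceil\epsilon sT/8\rceil$. Then $2T_0/(sT)\le\epsilon/4+\epsilon/80$. The square root in (3) is at most
$$
\sqrt{\frac{5mp'}{\nu T_0p_f}}\le\sqrt{\frac{40p'}{\epsilon\nu^2sp_f}}\le\frac\epsilon2 .
$$
The losses sum to less than $\epsilon$, which proves the first claim.

The same proof works if the population is drawn from a finitely supported prior and included in $\Theta$. So for every such prior, some one-class algorithm has $V(sT)-V_{\mathcal A}(T)\ge-\epsilon$ on average. There are finitely many deterministic one-class algorithms for the given $N$, $M$ and horizon. By the minimax theorem, one randomized algorithm satisfies the inequality on every population. ∎

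**Proof of (b).** Run $\mathcal A$ on the same $\Theta$, with independent copies of the hidden ratings and response indicators. Let $\Sigma$ contain its internal randomness and the feedback that it uses. Let $w_{ui}$ indicate that it recommends $i$ to $u$. Then $\eta=0$, and the first term in (3) is $V_{\mathcal A}(T)$.

Let $\mathsf h$ denote binary entropy. A recommendation that is disliked with probability $\pi$ contributes at most $p'\mathsf h(\pi)$ to the chain rule for $I(\Sigma;\Theta)$. In the first case of (b), only $nT_2$ recommendations contribute. In the second case, we use $\mathsf h(\pi)\le\pi\ln(e/\pi)$, whose right-hand side is concave and increasing on $[0,1]$. In both cases,
$$
I(\Sigma;\Theta)\le p'n\Lambda .
$$

Choose $T_0=\lceil8\Lambda p'/(\epsilon^2\nu p_f)\rceil$, so that the square root in (3) is at most $\epsilon/2$. Every $t$ in the stated interval satisfies $t\ge6T_0/\epsilon$. The reward of Explore-Greedy is nonincreasing after round $T_0$. Its average over rounds $T_0+1,\dots,t$ is therefore at least the left-hand side of (3). Consequently,
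$$
V(t)\ge V_{\mathcal A}(T)-\frac\epsilon2-\frac{2T_0}T-\frac{T_0}t\ge V_{\mathcal A}(T)-\epsilon .\qquad∎
$$

**The block model of Section 4.2.** Let $x,y$ be uniform on $[K]$ with $K\ge2$, let $f=\mathbf 1\{x=y\}$, and let $N=M=KT$. Apply Lemma 4 with $\Sigma=\Theta$ and $w_{ui}=p_{ui}$. The first term in (3) is $1$. Moreover, $\eta\le T^{-1/2}$ and $I(\Sigma;\Theta)=2N\ln K$. With $T_0=\lceil\epsilon T/8\rceil$, we obtain $V(T)\ge1-\epsilon$ for some $T=O(K\log K/(\epsilon^3p_f))$.

## 7 Proof of Proposition 1

Here $k$ is the integer of the proposition, and constants may depend on $k$ and $q$. Keep the guides and niche items of Section 3. Replace the key and link items by *share items*, with labels
$$
(b,\alpha,v,j)\in[\log_2G]\times[2]\times[M]\times[k].
$$
Then $d=O(\log G)$. Call $(b,\alpha,v)$ the *group* of the item.

A regular user has a uniform niche $g^*$ with bits $g^*_b$. Independently for each group, she has bits $\beta_0,\dots,\beta_{k-1}$ that are uniform subject to
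$$
\beta_0+\dots+\beta_{k-1}\equiv g^*_b+\alpha\pmod2 .
$$
She likes the share item $(b,\alpha,v,j)$ with probability $\beta_j/q$.

**Lower bound.** There are $O(M\log G)$ share labels, and each has probability at most $1/M$. A given label occurs at least $a$ times with probability at most $1/a!$. So with probability $1-o(1)$, no label occurs more than $\ln M$ times. Fix such a catalog, reveal it to the algorithm, and fix a regular user.

When she first receives an item of some group, reveal her response indicators for the whole group. Also reveal each $\beta_j$ for which some item of the group with index $j$ has indicator $1$. This suffices to simulate all her feedback on that group. All $k$ bits are revealed with probability at most $(p_f\ln M)^k$. Otherwise the revealed bits are uniform and independent of $g^*$.

Until a whole group is revealed or niche $g^*$ is tried, the run can thus be coupled with one that is independent of $g^*$. The probability that she receives an item of niche $g^*$ by round $T$ is therefore at most
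$$
T(p_f\ln M)^k+T/G .
$$
Since $p_f^{-k}\le G$, this is $o(1)$ for $T\le p_f^{-k}(\ln M)^{-k-1}$. All her other preferences are at most $1/q$. Including the guides, $V(T)\le2/q+o(1)\le\epsilon$.

**Upper bound.** Apply Lemma 3. Call a group *complete* if all $k$ of its labels occur in the second half of the catalog.

Each label has probability $\Omega(1/(M\log G))$. Split the second half into $k$ parts and look for the $j$-th label in the $j$-th part. This shows that a group is complete with probability $\Omega((\log G)^{-k})$. Changing one item changes the number of complete groups by at most one. By McDiarmid's inequality, with probability $1-o(1)$ every pair $(b,\alpha)$ has at least $G^2$ complete groups. With probability $1-o(1)$, every niche also has at least $M/(8G)$ items in the second half.

For each $(b,\alpha)$, choose $\lceil2(2q/p_f)^k\ln G\rceil\le G^2$ complete groups. Show each regular user one item with each label of these groups. If she rates all $k$ items of a group, then all its bits equal $1$, and so $g^*_b\equiv k+\alpha\pmod2$.

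For the value of $\alpha$ that satisfies this congruence, the chosen groups are fully rated independently, each with probability $2^{1-k}(p_f/q)^k$. Each bit of $g^*$ is therefore found except with probability $G^{-2}$.

This takes $O(p_f^{-k}\log^3G)$ rounds in total. Recommending niche $g^*$ afterwards gives reward at least $1-1/q-o(1)\ge1-\epsilon/2$ in each round up to $M/(8G)$, which proves the claim. ∎
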